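\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbb I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title[Legendre equivalences for arbitrary weights and depth]{Legendre equivalences of spherical Boltzmann machines\\ with arbitrary weights and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

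\begin{abstract}
We consider Boltzmann machines with any number of layers, arbitrary deterministic weights and biases, and spherical or regularised Gaussian priors. We prove that the spherical free energy is the Legendre transform of the Gaussian one at all temperatures and radii if and only if the ground state energy is, to leading order, concave in the squared radii. Under exact concavity the identity holds for log-partition functions of $N$ units up to an error of the optimal order $\log N$. We determine the architectures for which the equivalence holds for all weights, and we prove it on every architecture for independent random weights.
\end{abstract}

\maketitle

\section{Introduction}

A Boltzmann machine (BM) with real units is specified by a quadratic energy and a prior. A spherical prior always gives a well defined model, while a Gaussian prior gives a model that can be computed. Genovese and Tantari \cite{GT} related the two by a Legendre transformation for Hopfield models and restricted Boltzmann machines (RBMs), in the thermodynamic limit, with i.i.d.\ sub-Gaussian weights and no biases.

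The machines used in practice fall outside this setting. They have biases, they may be deep \cite{SH}, and trained weights need not resemble i.i.d.\ ones. In this paper we make no assumption on the weights or on the architecture. The Legendre equivalence can then fail, and we show that it can only do so if it already fails at zero temperature. The result is an inequality at finite size, from which we obtain a necessary and sufficient condition for the equivalence.

\subsection{Set up}

There are $K$ layers of sizes $N_1,\dots,N_K\ge2$, and $N:=\sum_kN_k$. For $x=(x_1,\dots,x_K)\in\R^N$ we set $q(x):=(\|x_k\|^2)_{k\in[K]}$. The energy is
\[
H(x):=-\tfrac12\,x\cdot Jx-h\cdot x,
\]
with $J$ any symmetric matrix and $h\in\R^N$. We write $\|J\|$ for the operator norm, $\Pi_k$ for the projection on layer $k$, and $\Lambda:=\sum_k\lambda_k\Pi_k$ for $\lambda\in\R^K$.

For $t\in(0,\infty)^K$ let $\sigma_{t_k}$ be the uniform probability on $\{\|x_k\|^2=t_k\}$. The (extensive) spherical free energy at inverse temperature $\beta>0$ is
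\[
F_\sigma(t):=\log\int e^{-\beta H(x)}\prod_k\sigma_{t_k}(dx_k).
\]
A \emph{regularised prior} $\rho=(I,r)$ consists of a non-empty set $I\subset[K]$ of Gaussian layers and a function $r:[0,\infty)^I\to\R$ which is Lipschitz on bounded sets. The other layers remain spherical. For $\lambda\in\R^I$ we put
\[
F_\rho(\lambda):=\log\int e^{-\beta H(x)-r(q_I(x))}\prod_{k\in I}\frac{e^{-\lambda_k\|x_k\|^2/2}\,dx_k}{(2\pi)^{N_k/2}}\prod_{k\notin I}\sigma_{t_k}(dx_k)\in(-\infty,\infty].
\]
Its Legendre transform, with the entropy $s_I$ of the spheres removed, is
\begin{equation}\label{eq:L}
L_\rho(t):=\inf_{\lambda\in\R^I}\Big(\tfrac12\lambda\cdot t_I+F_\rho(\lambda)\Big)+r(t_I)-s_I(t),\qquad s_I(t):=\sum_{k\in I}\frac{N_k}2\Big(1+\log\frac{t_k}{N_k}\Big).
\end{equation}
We abbreviate $s:=s_{[K]}$. The purely Gaussian prior is $\gamma:=([K],0)$. For it
\begin{equation}\label{eq:gauss}
F_\gamma(\lambda)=-\tfrac12\log\det(\Lambda-\beta J)+\tfrac{\beta^2}2\,h\cdot(\Lambda-\beta J)^{-1}h
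\end{equation}
if $\Lambda\succ\beta J$, and $F_\gamma(\lambda)=\infty$ otherwise. The variables of \cite{GT} are given by $t_k=R_k^2N_k$ and $\lambda_k=1/\theta_k$.

At zero temperature we consider, for $u\in[0,\infty)^K$,
\[
E(u):=\max\{-H(x):q(x)=u\},\qquad \widehat E(u):=\sup\{-\E H(x):x\text{ random},\ \E q(x)=u\}.
\]
The function $\widehat E$ is the concave envelope of the ground state energy $E$, and is also the value of its semidefinite relaxation. The \emph{concavity defect} is
\[
\Delta(t):=\sup_{0\le u\le t}\big(\widehat E(u)-E(u)\big),
\]
where vectors are compared coordinatewise. Errors will depend on the data through
\[
T:=\sum_kt_k,\qquad B:=\beta\big(\|J\|T+\|h\|\sqrt T\big),\qquad D:=N+B+T\Lip(r),
\]
where $\Lip(r)$ is the Lipschitz constant of $r$ on $\prod_{k\in I}[0,2t_k]$ for the $\ell^1$ norm.

A sequence of machines is \emph{bounded} if $K$ is fixed, $N\to\infty$, and $\|J\|$ and $\|h\|/\sqrt N$ stay bounded. For such sequences we always take $t=N\tau$ and $r(u)=Nr_0(u/N)$, with $\tau\in(0,\infty)^K$ and $r_0$ fixed. Then $D=O(N)$.

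\subsection{Main result and organisation of the paper}

\begin{theorem}\label{th:main}
\leavevmode
\begin{itemize}
\item[i)] There is an absolute constant $C$ such that, for all $J,h,\beta,t$ and every prior $\rho$ with convex $r$,
\begin{equation}\label{eq:main}
-CK\log D\le L_\rho(t)-F_\sigma(t)\le\beta\Delta(t)+CK^4\log D.
\end{equation}
\item[ii)] Conversely, for all $J,h,\beta,t$,
\begin{equation}\label{eq:converse}
L_\gamma(t)-F_\sigma(t)\ge\beta\big(\widehat E(t)-E(t)\big)-N-\frac N2\log\Big(1+\frac BN\Big).
\end{equation}
\item[iii)] For a bounded sequence the following are equivalent:
\begin{itemize}
\item[a)] $\widehat E(N\tau)-E(N\tau)=o(N)$ for all $\tau$;
\item[b)] $F_\sigma(N\tau)=L_\gamma(N\tau)+o(N)$ for all $\beta$ and $\tau$;
\item[c)] $F_\sigma(N\tau)=L_\rho(N\tau)+o(N)$ for all $\beta$, $\tau$, $I$ and convex $r_0$.
\end{itemize}
\item[iv)] Consider a bounded sequence, any $r_0$ and a fixed $\lambda\in\R^I$. Suppose that for some constant $b\ge1$ we have $F_\sigma(u,t_{I^c})-r(u)-\frac12\lambda\cdot u\le bN-|u|_1/b$ for all $u\in(0,\infty)^I$. Then
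\begin{equation}\label{eq:direct}
F_\rho(\lambda)=\sup_{u\in(0,\infty)^I}\Big(F_\sigma(u,t_{I^c})+s_I(u)-r(u)-\tfrac12\lambda\cdot u\Big)+O(\log N).
\end{equation}
\end{itemize}
\end{theorem}

Part iv) is Laplace's method and needs no concavity. Its hypothesis holds if $r_0$ grows superlinearly. It also holds if $r=0$, all $\lambda_k>0$, and there are no couplings among the units in $I$. The substance of the theorem is the inverse transformation, that is i)--iii).

The three pairs of formulas in \cite[Theorem 1.1]{GT} correspond to \eqref{eq:direct} and \eqref{eq:main} with $(K,|I|)=(1,1)$, $(2,1)$ and $(2,2)$. Our formulation of the inverse formulas differs from theirs in two points, both needed. First, we assume $r$ convex in the squared radii. Some such condition is necessary, since for $H=0$ the identity forces $s_I-r$ to be concave to leading order. Second, the infimum in \eqref{eq:L} includes negative $\lambda_k$. By Lemma \ref{lem:box} at a smaller radius, the infimum over positive $\lambda$ would give at least $r(t_I)-s_I(t)-O(N)$. For superlinear $r$ this exceeds $F_\sigma(t)$ at large radii.

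The order $\log N$ in \eqref{eq:main} is optimal. Take $K=1$, $\beta=1$, $h=0$ and $t=N$. For $J=0$ we have $L_\gamma=F_\sigma$. For $J=2e_1e_1^T$ the one-dimensional Laplace method gives $F_\sigma=\frac N2(1-\log2)+O(1)$, while \eqref{eq:gauss} gives $L_\gamma=\frac N2(1-\log2)+\frac12\log N+O(1)$. In both cases $\Delta=0$, by Theorem \ref{th:arch} below. We do not claim that the power $K^4$ is optimal.

The next two theorems decide when the criterion is met. An \emph{architecture} is a graph $\cG$ on $[K]$, with loops allowed, together with a set of biased layers. A machine has this architecture if $\Pi_kJ\Pi_l=0$ whenever $\{k,l\}$ is not an edge, and $\Pi_kh=0$ whenever $k$ is not biased. Since $E$ is additive over connected components, we may take $\cG$ connected. If there are biased layers, let $\cG^+$ be $\cG$ with an extra vertex $0$ joined to each of them. Otherwise let $\cG^+:=\cG$.

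\begin{theorem}\label{th:arch}
Let $\cG$ be connected.
\begin{itemize}
\item[i)] Suppose that $\cG^+$ has at most two vertices, or is a path on three vertices without loops. Then $\Delta=0$ for every machine with this architecture. Hence $|L_\rho(t)-F_\sigma(t)|\le C\log D$ for all weights, temperatures, radii and convex $r$, with $C$ absolute.
\item[ii)] For every other architecture, and any layer sizes, there are a bounded sequence of machines, a vector $\tau$ and $c,\beta_0>0$ such that $L_\gamma(N\tau)-F_\sigma(N\tau)\ge c\beta N$ for all $\beta\ge\beta_0$.
\end{itemize}
\end{theorem}

Thus the equivalence holds for all weights in exactly four situations: one layer, with or without biases; two layers with arbitrary lateral couplings and no biases; an RBM with biases on one layer; and a deep BM with two hidden layers and no biases. It can fail for an RBM with biases on both layers, and for a chain of four layers.

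On a general architecture the equivalence is restored by conditions on the weights. We denote by $\ev_1\ge\ev_2\ge\dots$ the eigenvalues of a symmetric matrix.

\begin{theorem}\label{th:weights}
\leavevmode
\begin{itemize}
\item[i)] If $J_{ij}\ge0$ for $i\ne j$ and $h_i\ge0$ for all $i$, then $\Delta=0$.
\item[ii)] Suppose that a bounded sequence has no outliers, in the sense that $\ev_1(J-\Lambda)-\ev_\ell(J-\Lambda)\to0$ for every fixed $\lambda\in\R^K$ and $\ell\ge1$. Then $\Delta(N\tau)=o(N)$ for all $\tau$, whatever the biases.
\item[iii)] Fix $K$ and a symmetric matrix $(a_{kl})$, and let $N_k/N\to\alpha_k>0$. For $i$ in layer $k$ and $j$ in layer $l$ let $J_{ij}=a_{kl}\xi_{ij}/\sqrt N$. Assume that the $\xi_{ij}=\xi_{ji}$, $i\le j$, are independent and centred, with unit variance and with each moment uniformly bounded. Let $\|h\|/\sqrt N$ be bounded, with $h$ allowed to depend on $J$. Then $(L_\rho(N\tau)-F_\sigma(N\tau))/N\to0$ in probability, for all $\beta$, $\tau$, $I$ and convex $r_0$.
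\end{itemize}
\end{theorem}

We outline the proof of \eqref{eq:main}. Up to polynomial factors, $e^{F_\sigma-L_\gamma}$ is the density of $q$ at its mean under the Gaussian measure selected by the optimal $\lambda$. At low temperature the covariance $X$ of this measure can have eigenvalues of order $N$, and then $q$ obeys no central limit theorem. By minimising a log-determinant potential we find $\Sigma\preceq X$ for which a local limit theorem does hold. Passing from $X$ to $\Sigma$ costs only $O(\log N)$ in entropy. The removed part $X-\Sigma$ and the mean are then replaced by one ground state, which costs $\beta\Delta$ in energy.

Section \ref{sec:sph} carries out this argument. Section \ref{sec:leg} completes the proof of Theorem \ref{th:main}. Section \ref{sec:gs} proves Theorems \ref{th:arch} and \ref{th:weights}.

\subsection{Related literature}

Replacing a sphere by a Gaussian goes back to Berlin and Kac \cite{BK}. The Legendre formulation used here is that of \cite{GT0,GT}. For one sphere, and for two spheres with a bipartite coupling, limiting free energies are known under spectral assumptions from the theory of spherical integrals \cite{GM,BG}. For the random bipartite model the fluctuations are known as well \cite{BL}. Machines with one spherical layer and trained weights are studied in \cite{DF,TCMF}. Saddle point approximations on products of spheres were proposed in statistics in \cite{KPW}.

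For Gaussian disorder, the limiting free energy of multi-species spherical models was found in \cite{BS} under a convexity assumption, and by Chen and Mourrat \cite{CM} in general. Their theorem covers deep machines with Gaussian weights, so the existence of that limit is not new. These works average over the disorder, whereas Theorem \ref{th:main} concerns each individual $(J,h)$. We know of no earlier criterion for the equivalence with general weights on several spheres, nor of a bound such as \eqref{eq:main} or a classification such as Theorem \ref{th:arch}.

That equivalence of ensembles amounts to concavity of an entropy is classical \cite{EHT}. The point here is that concavity needs to be checked only at zero temperature. Lower bounds on partition functions by rounding a convex relaxation appear, for discrete spins, in \cite{Ris}. The closest technical work is that of Barvinok and Rudelson \cite{BR}, who solve systems of quadratic equations by Fourier analysis when the forms are spectrally spread out. Lemma \ref{lem:llt} is a variant of their estimate with linear terms. Lemma \ref{lem:balance}, which produces such spreading for arbitrary forms, is in the spirit of the regularity lemma of \cite{DDS} and of Forster's transform \cite{For}. The zero temperature arguments for Theorem \ref{th:arch} i) and Theorem \ref{th:weights} i) are standard, see \cite{Bar,Pat} and \cite{KK}.

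\section{Free energy of spherical machines}\label{sec:sph}

From now on we absorb $\beta$ into $J$ and $h$, which multiplies $E$, $\widehat E$ and $\Delta$ by $\beta$. We write $U(x):=\frac12x\cdot Jx+h\cdot x$. In this section $D=N+B$, and $C$ denotes absolute constants. The main result of the section is the following.

\begin{theorem}\label{th:sph}
For all $J,h,t$ we have $L_\gamma(t)-F_\sigma(t)\le\Delta(t)+CK^4\log D$.
\end{theorem}

We begin with the dependence on the radii.

\begin{lemma}\label{lem:radii}
\leavevmode
\begin{itemize}
\item[a)] If $u\in(0,\infty)^K$ and $\delta:=\max_k|u_k/t_k-1|$, then $|F_\sigma(u)-F_\sigma(t)|\le2B\delta$.
\item[b)] If $\E\|x\|^2,\E\|x'\|^2\le T$, then $|\E U(x)-\E U(x')|\le B(\E\|x-x'\|^2/T)^{1/2}$.
\item[c)] If $u,u'\in[0,\infty)^K$ and $|u|_1,|u'|_1\le T$, then $|E(u)-E(u')|$ and $|\widehat E(u)-\widehat E(u')|$ are at most $B(|u-u'|_1/T)^{1/2}$.
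\end{itemize}
\end{lemma}

\begin{proof}
We have $U(x')-U(x)=\frac12(x'-x)\cdot J(x'+x)+h\cdot(x'-x)$, which gives b). For a), let $q(x)=t$, $x_k':=\sqrt{u_k/t_k}\,x_k$ and $a:=\max_k|\sqrt{u_k/t_k}-1|$. Then $|U(x')-U(x)|\le B(a+a^2/2)$, and both $a$ and $a^2$ are at most $\delta$. For c), multiply layer $k$ by $\sqrt{u_k'/u_k}$; if $u_k=0$, replace it by a fixed vector of squared norm $u_k'$. Then use b) and $(\sqrt{u_k}-\sqrt{u_k'})^2\le|u_k-u_k'|$.
\end{proof}

We write polar coordinates in $\R^n$ as
\begin{equation}\label{eq:polar}
\int f\,\frac{dx}{(2\pi)^{n/2}}=c_n\int_0^\infty e^{\frac n2(1+\log(u/n))}\Big(\int f\,d\sigma_u\Big)\frac{du}u .
\end{equation}
Here $c_n:=(n/2e)^{n/2}/\Gamma(n/2)$ is of order $\sqrt n$ by Stirling's formula.

The function $\frac12\lambda\cdot t+F_\gamma(\lambda)$ tends to $\infty$ at the boundary of $\{\Lambda\succ J\}$. It also tends to $\infty$ at infinity. Indeed, on this set $\lambda_k>-\|J\|$, and $F_\gamma(\lambda)\ge-\frac12\sum_kN_k\log(\lambda_k+\|J\|)$ by Hadamard's inequality. So it has a minimiser $\lambda^*$. We set
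\[
A:=\Lambda^*-J,\qquad X:=A^{-1},\qquad\mu:=Xh,\qquad\nu:=\cN(\mu,X),\qquad\|v\|_A^2:=v\cdot Av.
\]
Stationarity means that $\E_\nu q=t$. Gaussian integration by parts gives $\lambda_k^*t_k=N_k+\E_\nu[x\cdot\Pi_k(Jx+h)]$, whence
\begin{equation}\label{eq:lambda}
\sum_k|\lambda_k^*|t_k\le N+B.
\end{equation}
By \eqref{eq:polar}, the density of $q$ under $\nu$ is the continuous function
\begin{equation}\label{eq:p}
p(u)=\prod_k\frac{c_{N_k}}{u_k}\,\exp\Big(F_\sigma(u)+s(u)-\tfrac12\lambda^*\cdot u-F_\gamma(\lambda^*)\Big).
\end{equation}
In particular
\begin{equation}\label{eq:gap}
F_\sigma(t)-L_\gamma(t)=\log\Big(p(t)\prod_k\frac{t_k}{c_{N_k}}\Big).
\end{equation}
We need a lower bound on $p(t)$. The first ingredient is a way of shrinking a covariance so that no direction dominates any linear combination of given quadratic forms.

\begin{lemma}\label{lem:balance}
Let $X\succ0$, let $P_1,\dots,P_K$ be symmetric and let $M>0$. Put $P_c:=\sum_kc_kP_k$ and $G(\Sigma)_{kl}:=\delta_{kl}+2\tr(P_k\Sigma P_l\Sigma)$. There is $0\prec\Sigma\preceq X$ such that
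\[
\log\frac{\det X}{\det\Sigma}\le M\log\det G(X),\qquad\|\Sigma^{1/2}P_c\Sigma^{1/2}\|^2\le\frac{c\cdot G(\Sigma)c}{4M}\quad\text{for all }c\in\R^K.
\]
\end{lemma}

\begin{proof}
We have $G(\Sigma)\succeq\Id$. Hence $\Psi(\Sigma):=-\log\det\Sigma+M\log\det G(\Sigma)$ attains its minimum on $\{0\prec\Sigma\preceq X\}$. Let $\Sigma$ be a minimiser. The first claim follows from $\Psi(\Sigma)\le\Psi(X)$.

For a unit vector $v$, the matrices $\Sigma_\theta:=\Sigma^{1/2}(\Id-\theta vv^T)\Sigma^{1/2}$ are admissible for $0\le\theta<1$. Let $Q_k:=\Sigma^{1/2}P_k\Sigma^{1/2}$ and $W_{kl}:=Q_kv\cdot Q_lv$. The derivative of $G(\Sigma_\theta)$ at $\theta=0$ is $-4W$, so
\[
0\le\frac d{d\theta}\Psi(\Sigma_\theta)\Big|_{\theta=0}=1-4M\tr\big(G(\Sigma)^{-1}W\big).
\]
Since $W\succeq0$, this implies $W\preceq G(\Sigma)/4M$. Finally $c\cdot Wc=\|\Sigma^{1/2}P_c\Sigma^{1/2}v\|^2$, and $v$ is arbitrary.
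\end{proof}

The second ingredient is a smoothed local limit theorem.

\begin{lemma}\label{lem:llt}
Let $g$ be a standard Gaussian vector, and let $\Phi(g)\in\R^d$ satisfy $\xi\cdot\Phi(g)=g\cdot Q_\xi g-\tr Q_\xi+b_\xi\cdot g$, with $Q_\xi$ symmetric. Put $\eta:=\frac14(d+1)^{-3/2}$ and $V:=\Id+\Cov\Phi$. If
\[
\|Q_\xi\|^2\le\eta^2\big(|\xi|^2+2\tr Q_\xi^2\big)\qquad\text{for all }\xi\in\R^d,
\]
then $\E e^{-|\Phi|^2/2}\ge\frac12(\det V)^{-1/2}$.
\end{lemma}

\begin{proof}
Fix $\xi\ne0$. Let $a_j$ be the eigenvalues of $Q_\xi$, and $b_j$ the coordinates of $b_\xi$ in a corresponding orthonormal eigenbasis. Then $e^{-|\xi|^2/2}\,\E e^{i\xi\cdot\Phi}=e^{\psi(\xi)}$ with
\[
\psi(\xi)=-\frac{|\xi|^2}2-\sum_j\Big(\frac12\log(1-2ia_j)+ia_j+\frac{b_j^2}{2(1-2ia_j)}\Big),
\]
and $\E e^{-|\Phi|^2/2}=(2\pi)^{-d/2}\int e^{\psi(\xi)}d\xi$. Set
\[
v^2:=|\xi|^2+2\sum_ja_j^2,\qquad w^2:=v^2+\sum_jb_j^2=\xi\cdot V\xi,\qquad n:=\frac1{8\eta^2}=2(d+1)^3,\qquad y:=\frac{v^2}{2n}.
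\]
By hypothesis $4a_j^2\le y$. Concavity of the logarithm gives
\[
\frac{|\xi|^2}2+\frac14\sum_j\log(1+4a_j^2)\ge\frac{v^2}2\,\frac{\log(1+y)}y=n\log(1+y).
\]
Moreover
\[
\sum_j\frac{b_j^2}{2(1+4a_j^2)}\ge\frac{w^2-v^2}{2(1+y)}\ge n\log\Big(1+\frac{w^2-v^2}{2n(1+y)}\Big).
\]
Adding the two inequalities, we get $|e^{\psi}|\le(1+w^2/2n)^{-n}$. The same bound holds for $e^{-w^2/2}$.

For real $a$ we have $|\frac12\log(1-2ia)+ia-a^2|\le\frac43|a|^3$ and $|(1-2ia)^{-1}-1|\le2|a|$. Hence
\[
|\psi+w^2/2|\le\max_j|a_j|\Big(\tfrac43\sum_ja_j^2+\sum_jb_j^2\Big)\le\eta w^3 .
\]
Since $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, the change of variables $\zeta=V^{1/2}\xi$ yields
\[
\Big|\sqrt{\det V}\,\E e^{-|\Phi|^2/2}-1\Big|\le\frac\eta{(2\pi)^{d/2}}\int|\zeta|^3\Big(1+\frac{|\zeta|^2}{2n}\Big)^{-n}d\zeta=\eta\,\E|Z|^3\;\E\Theta^{-(d+3)/2}.
\]
Here $Z$ is standard Gaussian in $\R^d$, and $\Theta$ is a Gamma variable with shape $n$ and mean one, so that $\E e^{-z\Theta}=(1+z/n)^{-n}$. We have $\E|Z|^3\le(d(d+2))^{3/4}\le(d+1)^{3/2}$. With $m:=d+3$ we have $n\ge m^2$, so $\E\Theta^{-m}\le(1-m/n)^{-m}\le4$ and $\E\Theta^{-m/2}\le2$. The right hand side is therefore at most $\frac12$.
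\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sph}]
\emph{Step 1: smoothing.} Let $\delta=\max_k|u_k/t_k-1|$. By \eqref{eq:p}, Lemma \ref{lem:radii} a), \eqref{eq:lambda} and $N_k\ge2$, for every $u$,
\[
\log\frac{p(u)}{p(t)}\le2B\delta+\frac N2\delta+\frac{N+B}2\delta\le3D\delta.
\]
Put $\e:=1/(3D)$ and $z_k(x):=(\|x_k\|^2-t_k)/(\e t_k)$. It follows that
\begin{equation}\label{eq:smooth}
\E_\nu e^{-|z|^2/4}\le p(t)\prod_k\Big(\e t_k\int_\R e^{-w^2/4+|w|}dw\Big)\le C^Kp(t)\prod_kt_k.
\end{equation}

\emph{Step 2: the covariance.} Apply Lemma \ref{lem:balance} with $P_k:=\Pi_k/(\e t_k)$ and $M:=4(2K+1)^3$. We have $\tr(\Pi_kX\Pi_kX)\le(\tr\Pi_kX)^2\le t_k^2$. By Hadamard's inequality the resulting $\Sigma$ satisfies
\begin{equation}\label{eq:kappa}
\kappa:=\log\frac{\det X}{\det\Sigma}\le MK\log(1+2\e^{-2})\le CK^4\log D.
\end{equation}

\emph{Step 3: the mean.} Let $x'\sim\cN(\mu,X-\Sigma)$ and $u:=\E q(x')$. Then $u_k=t_k-\tr\Pi_k\Sigma\in[0,t_k]$. Choose a ground state $m$ with $q(m)=u$, so that
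\[
U(m)=E(u)\ge\widehat E(u)-\Delta(t)\ge\E U(x')-\Delta(t).
\]
Subtract $\frac12\lambda^*\cdot u$ from both sides and use the identity $U(x)-\frac12\lambda^*\cdot q(x)=\frac12\|\mu\|_A^2-\frac12\|x-\mu\|_A^2$. This gives
\begin{equation}\label{eq:shift}
\|m-\mu\|_A^2\le\tr(\Id-A\Sigma)+2\Delta(t)\le\kappa+2\Delta(t).
\end{equation}
The last step applies $1-y\le-\log y$ to the eigenvalues of $A\Sigma$.

\emph{Step 4: change of measure.} Define $\Phi:\R^N\to\R^{2K}$ by
\[
\Phi_k(y):=y\cdot P_ky-\tr P_k\Sigma,\qquad\Phi_{K+k}(y):=2m\cdot P_ky,\qquad k\in[K].
\]
Then $z_k(m+y)=\Phi_k(y)+\Phi_{K+k}(y)$. Hence $e^{-|z(m+y)|^2/4}\ge f(y):=e^{-|\Phi(y)|^2/2}$, and $f$ is even. Let $\varphi_X$ be the density of $\cN(0,X)$. Since $\Sigma\preceq X$, we have $\varphi_X\ge e^{-\kappa/2}\varphi_\Sigma$ pointwise. Together with \eqref{eq:shift} this gives
\[
\E_\nu e^{-|z|^2/4}\ge e^{-\|m-\mu\|_A^2/2}\int f(y)\cosh\big(y\cdot A(m-\mu)\big)\varphi_X(y)\,dy\ge e^{-\Delta(t)-\kappa}\int f\varphi_\Sigma .
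\]

\emph{Step 5: the local limit theorem.} Write $y=\Sigma^{1/2}g$ and $d=2K$. For $\xi=(c,c')\in\R^K\times\R^K$ we have $Q_\xi=\Sigma^{1/2}P_c\Sigma^{1/2}$ and $c\cdot G(\Sigma)c\le|\xi|^2+2\tr Q_\xi^2$. As $1/4M=\eta^2$, Lemma \ref{lem:balance} gives the hypothesis of Lemma \ref{lem:llt}. Both $\tr\Pi_k\Sigma$ and $\|m_k\|^2$ are at most $t_k$, so every diagonal entry of $V$ is at most $1+4\e^{-2}$. Therefore
\[
\E_\nu e^{-|z|^2/4}\ge\tfrac12e^{-\Delta(t)-\kappa}(1+4\e^{-2})^{-K}.
\]
The theorem follows from this bound, \eqref{eq:smooth}, \eqref{eq:kappa} and \eqref{eq:gap}.
\end{proof}

\section{Legendre equivalences of regularised priors}\label{sec:leg}

We now compare a general prior with the spherical and the Gaussian ones. By \eqref{eq:polar},
\begin{equation}\label{eq:slice}
e^{F_\rho(\lambda)}=\int_{(0,\infty)^I}e^{f_\lambda(u)}\prod_{k\in I}\frac{c_{N_k}\,du_k}{u_k},\qquad f_\lambda(u):=F_\sigma(u,t_{I^c})+s_I(u)-r(u)-\tfrac12\lambda\cdot u.
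\end{equation}

\begin{lemma}\label{lem:box}
For every $\rho$, $t$ and $\lambda\in\R^I$ we have $F_\rho(\lambda)\ge f_\lambda(t_I)-CK\log D$.
\end{lemma}

\begin{proof}
Let $\e:=1/(2D)$. In \eqref{eq:slice} restrict $u_k$ to $[(1-\e)t_k,t_k]$ if $\lambda_k\ge0$, and to $[t_k,(1+\e)t_k]$ otherwise. On this box $\lambda\cdot u\le\lambda\cdot t_I$. Each of $F_\sigma$, $s_I$ and $r$ differs from its value at $t$ by at most $1$; for $F_\sigma$ this is Lemma \ref{lem:radii} a). Each interval has measure at least $\e/2$ for $du_k/u_k$, and the $c_n$ are bounded below.
\end{proof}

\begin{lemma}\label{lem:compare}
If $r$ is convex, then $L_\rho(t)\le L_\gamma(t)+CK\log D$.
\end{lemma}

\begin{proof}
Let $a$ be a subgradient of $r$ at $t_I$, and let $\rho_0:=(I,0)$. Take $\lambda=\lambda_I^*-2a$ in \eqref{eq:L} and use $r(u)\ge r(t_I)+a\cdot(u-t_I)$. We obtain
\[
L_\rho(t)\le\tfrac12\lambda_I^*\cdot t_I+F_{\rho_0}(\lambda_I^*)-s_I(t)=L_\gamma(t)+\log\Big(p_{I^c}(t_{I^c})\prod_{k\notin I}\frac{t_k}{c_{N_k}}\Big).
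\]
Here $p_{I^c}(\cdot):=\int p(u_I,\cdot)\,du_I$ is the density of $q_{I^c}$ under $\nu$, read as $1$ if $I=[K]$. The equality comes from \eqref{eq:p} and \eqref{eq:slice}.

To bound $p_{I^c}$, pick two coordinates in each layer $k\notin I$ and condition on all the others. The chosen coordinates are then Gaussian, with a principal submatrix of $A$ as inverse covariance. By Hadamard's inequality their density is at most $\prod_{k\notin I}(|\lambda_k^*|+\|J\|)/2\pi$. The map $y\mapsto|y|^2$ sends Lebesgue measure on $\R^2$ to $\pi$ times Lebesgue measure on $(0,\infty)$. Hence $p_{I^c}\le\prod_{k\notin I}(|\lambda_k^*|+\|J\|)/2$ almost everywhere. The bound holds everywhere, because $p_{I^c}$ is lower semicontinuous by Fatou's lemma. By \eqref{eq:lambda} we conclude that $p_{I^c}(t_{I^c})\prod_{k\notin I}t_k\le D^K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
i) The lower bound is Lemma \ref{lem:box}. The upper bound follows from Lemma \ref{lem:compare} and Theorem \ref{th:sph}.

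ii) Let $\E q(x)=t$, let $X_0:=\sum_k(t_k/N_k)\Pi_k$ and let $\e:=N/(N+B)$. Let $x'$ be Gaussian with mean $\sqrt{1-\e}\,\E x$ and covariance $X':=(1-\e)\Cov x+\e X_0$. Then $\E q(x')=t$ and $\E U(x')\ge\E U(x)-\e B$. By the Gibbs variational principle, for every $\lambda$,
\[
\tfrac12\lambda\cdot t+F_\gamma(\lambda)\ge\E U(x')+\frac N2+\frac12\log\det X'\ge\E U(x)-\e B+s(t)+\frac N2\log\e.
\]
So $L_\gamma(t)\ge\widehat E(t)-N-\frac N2\log(1+B/N)$. On the other hand $F_\sigma(t)\le E(t)$.

iii) By Lemma \ref{lem:radii} c), the functions $\tau\mapsto(\widehat E-E)(N\tau)/N$ are equicontinuous on bounded subsets of $[0,\infty)^K$. Thus a) implies $\Delta(N\tau)=o(N)$, and c) follows from \eqref{eq:main}. Clearly c) implies b). If b) holds, divide \eqref{eq:converse} by $\beta N$ and let $N\to\infty$, then $\beta\to\infty$. This gives a).

iv) Here constants may depend on the sequence and on $\beta,\tau,\lambda,r_0,b$. For $2\le n\le N$ and $u>0$ we have $\frac n2(1+\log(u/n))\le\log u+u/2b+CN$. The hypothesis then gives
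\[
f_\lambda(u)\le CN+\sum_{k\in I}\Big(\log u_k-\frac{u_k}{2b}\Big),\qquad\text{while}\qquad\sup f_\lambda\ge f_\lambda(N,\dots,N)\ge-CN.
\]
So, for $C'$ large, the supremum is attained in the box $[e^{-C'N},C'N]^I$, and the complement of this box contributes at most $e^{\sup f_\lambda}$ to \eqref{eq:slice}. The box has measure polynomial in $N$ for $\prod_kc_{N_k}du_k/u_k$. This proves the upper bound in \eqref{eq:direct}. The lower bound is Lemma \ref{lem:box} at the maximiser, where $D=O(N)$.
\end{proof}

\section{Concavity of the ground state energy}\label{sec:gs}

It remains to study $\Delta$, and we take $\beta=1$. In the presence of biases we attach a scalar variable $x_0$ to the vertex $0$ and replace $h\cdot x$ by $x_0\,h\cdot x$. Then $U$ is a quadratic form evaluated at $x_0=1$. Since this form is even, the constraint $x_0=1$ may be replaced by $x_0^2=1$ in the definition of $E$.

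We use the following form of the Barvinok--Pataki bound \cite{Bar,Pat}. \emph{Suppose that the positive semidefinite matrices satisfying at most two given linear equations form a non-empty compact set. Then every linear functional attains its maximum over this set at a matrix of rank at most one.}

\begin{proof}[Proof of Theorem \ref{th:arch} i)]
Let $\E q(x)=u$. If $\cG^+$ has at most two vertices, $\E U(x)$ is a linear functional of $\E xx^T$, and the constraints on the norms are at most two linear equations. The bound just quoted gives $\E U(x)\le E(u)$.

If $\cG^+$ is a loopless path on three vertices, call $y$ the middle variable and $x',x''$ the other two. Then $U=x'\cdot W'y+x''\cdot W''y$ for some matrices $W',W''$. Let $u',u''$ be the prescribed squared norms of $x',x''$. We have
\[
\E U\le\big(u'\,\E\|W'y\|^2\big)^{1/2}+\big(u''\,\E\|W''y\|^2\big)^{1/2}.
\]
The Barvinok--Pataki bound gives a deterministic $\bar y$ with
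\[
\|\bar y\|^2=\E\|y\|^2,\qquad\|W'\bar y\|^2=\E\|W'y\|^2,\qquad\|W''\bar y\|^2\ge\E\|W''y\|^2.
\]
Aligning $x'$ with $W'\bar y$ and $x''$ with $W''\bar y$ shows again that $\E U\le E(u)$. So $\Delta=0$, and \eqref{eq:main} applies with $K\le3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:arch} ii)]
We first note that $\cG^+$ contains a subgraph $\cT$ of one of two kinds:
\begin{itemize}
\item[(T1)] a triangle;
\item[(T2)] a tree on four vertices, or a path on three vertices with one loop, in which the vertex $0$ is a leaf if it occurs.
\end{itemize}
Without biases this is clear, as $\cG$ is connected, $K\ge3$, and $\cG$ is not the loopless path on three vertices. With biases and $K\ge3$, attach $0$ to a three-vertex subtree of $\cG$ containing a biased layer. With biases and $K=2$, either both layers are biased or there is a loop.

We construct a quadratic form $\widetilde U(y)$ supported on the edges of $\cT$, and numbers $\tau_k>0$, with $\tau_0=1$ if $0\in\cT$. The variables $y_k$ have dimension at most two, and $y_0$ is a scalar. The form $W(y):=\sum_{k\in\cT}\|y_k\|^2-2\widetilde U(y)$ will be nonnegative and have two properties:
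\begin{itemize}
\item[(A)] some random $y$ with $W(y)=0$, and with $y_0=1$ if $0\in\cT$, has $\E\|y_k\|^2=\tau_k$ for all $k$;
\item[(B)] no $y$ with $W(y)=0$ has $\|y_k\|^2=\tau_k$ for all $k$.
\end{itemize}

In case (T1) take scalars, $W=(\sum_ky_k)^2$ and $\tau_k=1$. Property (B) holds because three signs cannot sum to zero. For (A) take $y=(1,-\frac12\pm\frac{\sqrt3}2,-\frac12\mp\frac{\sqrt3}2)$ with a fair random sign.

In case (T2) there are three edges, counting the loop. Assign to them linearly independent symmetric $2\times2$ matrices $S_e$. We take them positive definite, except that $S_e=e_1e_1^T$ on the edge containing $0$. Let $Q_k:=\sum_{e\ni k}S_e$, with a loop counted once, and let $\tau_k:=\tr Q_k$. For $k\ne0$ we have $Q_k\succ0$, and we set $v_k:=Q_k^{-1/2}y_k$. We also set $v_0:=y_0e_1$. Define
\[
\widetilde U:=\sum_{e=\{k,l\},\,k\ne l}v_k\cdot S_ev_l+\frac12\sum_{e\text{ loop at }k}v_k\cdot S_ev_k,\qquad\text{so that}\qquad W=\sum_{e=\{k,l\},\,k\ne l}(v_k-v_l)\cdot S_e(v_k-v_l).
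\]
Then $W=0$ exactly when all $v_k$ with $k\ne0$ equal a common $v\in\R^2$ and, if $0\in\cT$, $y_0=v\cdot e_1$. In that case $\|y_k\|^2=v\cdot Q_kv$ for every $k$. The choice $v=(1,\pm1)$ gives (A). For (B), suppose that $v\cdot Q_kv=\tr Q_k$ for all $k$. Removing the leaves one at a time, we get $v\cdot S_ev=\tr S_e$ for all three edges. The $S_e$ span the symmetric $2\times2$ matrices, so $vv^T=\Id$, which is impossible.

Now let $y_k$ consist of the first one or two coordinates of $x_k/\sqrt N$, let $y_0=1$, and put $U(x):=N\widetilde U(y)$. Set $\tau_k:=1$ for the layers outside $\cT$. This is a bounded sequence with the given architecture. By (A), $\widehat E(N\tau)\ge\frac N2\sum_{k\in\cT}\tau_k$. On the other hand $E(N\tau)\le\frac N2\sum_{k\in\cT}\tau_k-\delta N$, where
\[
2\delta:=\min\Big\{W(y)+\sum_{k\in\cT}(\tau_k-\|y_k\|^2):\ \|y_k\|^2\le\tau_k\text{ for all }k\Big\}.
\]
By (B) and compactness, $\delta>0$. Restoring $\beta$, \eqref{eq:converse} gives $L_\gamma-F_\sigma\ge N(\beta\delta-1-\frac12\log(1+C\beta))$. This is at least $\beta\delta N/2$ for large $\beta$.
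\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weights}]
i) Given a random $x$, let $m$ have coordinates $m_i:=(\E x_i^2)^{1/2}$, $i\in[N]$. Then $q(m)=\E q(x)$, and $U(m)\ge\E U(x)$ by the Cauchy--Schwarz inequality.

ii) Fix $a>0$ and $\ell\ge1$, and let $\omega:=\sup_{|\lambda|_\infty\le a}(\ev_1-\ev_\ell)(J-\Lambda)$. Eigenvalues are Lipschitz in $\lambda$, so $\omega\to0$. Let $x$ be random with $\E q(x)=u\le t$ and covariance $Y$, and set
\[
\mathcal C:=\{Y':\ 0\preceq Y'\preceq\ell^{-1}(\tr Y)\Id,\ \tr Y'=\tr Y\}.
\]
Spreading the trace evenly over the top $\ell$ eigenvectors of $J-\Lambda$ shows that
\[
\max_{Y'\in\mathcal C}\tr\big[(J-\Lambda)(Y'-Y)\big]\ge-T\omega\qquad\text{whenever }|\lambda|_\infty\le a.
\]
By the minimax theorem a single $Y'\in\mathcal C$ satisfies this inequality for all such $\lambda$. Let $x'\sim\cN(\E x,Y')$ and $u':=\E q(x')$. Then $|u'|_1=|u|_1$ and $\tr J(Y'-Y)-a|u'-u|_1\ge-T\omega$. Hence
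\[
\E U(x')\ge\E U(x)-T\omega/2,\qquad|u'-u|_1\le T(2\|J\|+\omega)/a.
\]
Let $x''$ be obtained from $x'$ by rescaling each layer to squared norm $u_k'$. By the Gaussian Poincar\'e inequality,
\[
\E\|x_k''-x_k'\|^2=2\sqrt{u_k'}\,\big(\sqrt{u_k'}-\E\|x_k'\|\big)\le2\Var\|x_k'\|\le2T/\ell .
\]
Since $E(u')\ge\E U(x'')$, Lemma \ref{lem:radii} b) and c) give
\[
\Delta(t)\le\frac{T\omega}2+B\sqrt{\frac{2K}\ell}+B\sqrt{\frac{2\|J\|+\omega}a}.
\]
Divide by $N$ and let $N\to\infty$, then $a,\ell\to\infty$.

iii) Fix $\lambda$ and let $W:=J+\sum_kd_k\Pi_k$, where $d_k:=c-\lambda_k$ and $c$ is a large constant. Let $\mathfrak m_N$ be the probability measure determined by the Dyson equation
\[
\int\frac{\mathfrak m_N(dy)}{z-y}=\sum_k\frac{N_k}Ng_k(z),\qquad\frac1{g_k}=z-d_k-\sum_la_{kl}^2\frac{N_l}Ng_l,
\]
where $\operatorname{Im}g_k<0$ for $\operatorname{Im}z>0$. We use three facts from \cite[Lemma 3.2, Theorems 2.7 and 4.7]{AEKN}, in the case of $1\times1$ structure matrices:
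\begin{itemize}
\item $\supp\mathfrak m_N$ lies within distance $2\max_{k,l}|a_{kl}|$ of $\{d_1,\dots,d_K\}$;
\item the empirical spectral measure of $W$ minus $\mathfrak m_N$ tends weakly to zero in probability;
\item for every $\e>0$, with probability tending to one, the spectrum of $W$ lies within distance $\e$ of $\supp\mathfrak m_N$.
\end{itemize}
Choose $c$ so that all $d_k>2\max|a_{kl}|$. Then $\supp\mathfrak m_N\subset[0,\infty)$.

Expanding the equation at $z=\infty$ shows that the $j$-th moment of $\mathfrak m_N$ is a polynomial in the $N_k/N$, with nonnegative coefficients and degree at most $j+1$. So $\mathfrak m_N$ converges weakly to a compactly supported measure $\mathfrak m$. Taking $j$-th roots of the moments and letting $j\to\infty$, we also get
\[
\max\supp\mathfrak m_N\le\max_k\frac{N_k}{\alpha_kN}\cdot\max\supp\mathfrak m.
\]
The second fact bounds $\ev_\ell(W)$ from below, and the third bounds $\ev_1(W)$ from above. Both therefore converge in probability to $\max\supp\mathfrak m$, for every fixed $\ell$. The first and third facts also bound $\|J\|$ by a constant, with probability tending to one.

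Every subsequence thus has a further subsequence along which, almost surely, $\|J\|$ is bounded and the hypothesis of ii) holds for all $\ell$ and all rational $\lambda$. By Lipschitz continuity it then holds for all $\lambda$. Part ii) and \eqref{eq:main} conclude the proof.
\end{proof}

\end{document}
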